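# THE HIGHER-ORDER EFFICIENCY OF IMPROVED PREDICTION INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabaila and Syuhada (2009) expand the conditional expected length of an improved prediction interval to order $n^{-1}$ and find that the bias of the parameter estimator does not enter. We determine the next term and compare these intervals with all prediction sets. For a given weight function on the parameter space, we construct an improved interval whose weighted expected length is within $O(n^{-3})$ of the minimum over all sets with conditional coverage at least $1-\alpha$. We find the loss, at order $n^{-2}$, caused by using other efficient estimators. The bias enters at this order unless an explicit vector field vanishes. We also characterize the terms of order $n^{-2}$ that prediction sets can attain, and show that improved intervals attain each of them to arbitrary accuracy. For upper prediction limits, a single improved limit serves for every weight. Our assumptions are verified for Gaussian AR($p$) and ARCH($p$) processes.

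## 1. INTRODUCTION

Let $\{Y_t\}$ be a time series of continuous random variables, whose law is indexed by a parameter $\theta$ in an open subset $\Omega$ of Euclidean space. Let the vectors $Y^{(t)}=(Y_{t-p+1},\ldots,Y_t)$ form a time-homogeneous Markov chain. We observe $Y_1,\ldots,Y_n$ and predict $Y_{n+k}$, with $k$ fixed.

We fix $y$ throughout, and $P_\theta$ and $E_\theta$ refer to the law conditional on $Y^{(n)}=y$. Under this law, $Y_{n+k}$ is independent of $X=(Y_1,\ldots,Y_{n-p})$ and has distribution function $F(x;\theta)$ and density $f(x;\theta)$. Primes denote derivatives in $x$. Subscripts $i,j,l,m$ on a scalar function denote derivatives in $\theta$, and repeated indices are summed.

A prediction set $C$ is any jointly measurable, possibly randomized, subset of the real line determined by the data. Its Lebesgue measure is $|C|$ and its coverage is $H_\theta(C)=P_\theta(Y_{n+k}\in C)$.

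If $\theta$ were known, we would use the upper limit $z(\theta)$ given by $F(z;\theta)=1-\alpha$, or the shortest $1-\alpha$ interval $[\ell(\theta),u(\theta)]$, for which $f(\ell;\theta)=f(u;\theta)$. Substituting an estimator for $\theta$ produces a coverage error of order $n^{-1}$. Corrections that remove this error are given by Beran (1990), Barndorff-Nielsen and Cox (1994), Hall, Peng and Tajvidi (1999), Vidoni (2004), Ueki and Fueda (2007) and Kabaila and Syuhada (2008).

Kabaila and Syuhada (2009) study the length of the corrected, or improved, interval $I$. For an endpoint $e\in\{z,\ell,u\}$, let $\gamma_e=-f'(e;\theta)/f(e;\theta)$. Let $\Sigma$ be the inverse of the information per observation. For any efficient estimator, they find that

$$E_\theta|I|=u-\ell+\frac1{2n}\big(\gamma_uu_iu_j-\gamma_\ell\ell_i\ell_j\big)\Sigma^{ij}+o(n^{-1}),\tag{1}$$

with a similar formula for limits. The bias of the estimator is absent from (1). This formula compares improved intervals only with one another, and it does not distinguish between them.

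In the present paper we go to the next order and allow arbitrary competitors. Section 2 gives an illustration and Section 3 contains the assumptions. Section 4 treats limits. In Section 5 we show that a suitably shifted improved interval minimizes weighted expected length among all valid prediction sets, up to $O(n^{-3})$ (Theorem 2). We then find the term of order $n^{-2}$ lost by other choices of estimator and shift (Theorem 3). In Section 6 we dispense with weights and find which functions of $\theta$ can bound the term of order $n^{-2}$ of a valid prediction set (Theorem 4). Section 7 verifies the assumptions. All results are uniform for $\theta$ in a compact set. We do not claim that the remainder $O(n^{-3})$ is sharp.

Weighted expected length is minimized under a coverage constraint by Müller and Watson (2016), who compute a least favourable distribution numerically. Hoff (2021) solves the problem exactly for sets with a given coverage function, when there is a complete sufficient statistic. We use the Lagrangian argument of the first of these papers, with an explicit multiplier. The Lagrangian is a weighted form of the excess mass of Polonik (1995), which Ohn (2026) uses to obtain nonparametric rates for prediction sets.

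The models for our results come from point estimation. Higher-order optimality of maximum likelihood is proved there by Pfanzagl and Wefelmeyer (1978) and, by comparison with Bayes rules, by Bickel, Götze and van Zwet (1985). Ghosh and Sinha (1981) and Levit (1982) relate second-order admissibility to differential inequalities. These results involve no coverage constraint. Our use of integration by parts for posterior moments follows Woodroofe (1989).

## 2. DEPENDENCE OF THE EXPECTED LENGTH ON THE ESTIMATOR

Take the stationary process $Y_t=\rho Y_{t-1}+\varepsilon_t$ with independent $N(0,\sigma^2)$ innovations, $\theta=(\rho,\sigma)$ and $k=1$. The endpoints $\ell$ and $u$ are $\rho y\mp\zeta\sigma$, where $\zeta$ is the $1-\alpha/2$ standard normal quantile. Put $S_0=\sum_{t=1}^nY_t^2$ and $S_1=\sum_{t=2}^nY_tY_{t-1}$. Least squares gives

$$\widehat\rho=\frac{S_1}{S_0-y^2},\qquad\widehat\sigma^2=\frac{S_0-Y_1^2-\widehat\rho S_1}{n-1}.$$

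Maximizing the likelihood conditional on $Y_n=y$ gives

$$\widetilde\rho=\frac{S_1}{S_0-Y_1^2},\qquad\widetilde\sigma^2=\frac{S_0-y^2-\widetilde\rho S_1}{n-1}.$$

Kabaila and Syuhada (2009, Section 2) point out that $\widehat\rho$ and $\widetilde\rho$ have different conditional biases. By (1), this does not affect length at order $n^{-1}$.

The two estimators also differ by a random term. Let $\xi=(1-\rho^2)(y^2-Y_1^2)/\sigma^2$, whose conditional variance tends to 2. Subtraction gives

$$n(\widehat\rho-\widetilde\rho)=\rho\xi+\cdots,\qquad n(\widehat\sigma-\widetilde\sigma)=\tfrac12\sigma\xi+\cdots.\tag{2}$$

Once the estimators are confined to a compact neighbourhood of $\theta$, the remainders are $O(n^{-1/2})$ in every $L^q$ norm.

In Section 5 we compare the improved least-squares interval with a suitably centred interval based on $(\widetilde\rho,\widetilde\sigma)$. After allowing for coverage error, the first is longer by

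$$n^{-2}\big(2\zeta\rho^2y^2/\sigma+\zeta^3\sigma/2\big)+o(n^{-2})\tag{3}$$

in every weighted average over $\theta$. In contrast, Section 6 shows that no valid prediction set uniformly shortens, at order $n^{-2}$, the improved interval centred at $\widetilde\rho y$.

## 3. ASSUMPTIONS AND PRELIMINARY EXPANSIONS

Fix a compact set $K\subset\Omega$. We write $W=O_*(a_n)$ if $(E_\theta|W|^q)^{1/q}=O(a_n)$ for every $q\ge1$, uniformly on $K$. An event is *negligible* if its probability is $O(n^{-N})$ for every $N$, uniformly on $K$. Smooth means infinitely differentiable. We assume the following for every $K$.

**(A1)** Under $P_\theta$, $X$ has a positive density $\exp L(\theta)$, smooth in $\theta$. The supremum over $K$ of the modulus of each derivative of $L$ is $O_*(n)$. Expectations of polynomials in these derivatives may be differentiated under the integral sign. The means and joint cumulants of these derivatives are $O(n)$, and

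$$n^{-1}E_\theta L_{ij}=-\mathcal I_{ij}+O(n^{-1}),\qquad n^{-1}E_\theta L_{ijl}=\nu_{ijl}+O(n^{-1}),$$

all uniformly on $K$. Here $\mathcal I$ and $\nu$ are smooth and $\mathcal I=\Sigma^{-1}$ is positive definite.

**(A2)** There is an estimator $\widetilde\Theta$, with values in a compact set $K_1$ satisfying $K\subset K_1\subset\Omega$, that solves the equations $L_i=0$ outside a negligible event. Its error $\Delta=\widetilde\Theta-\theta$ is $O_*(n^{-1/2})$.

**(A3)** $F$ is smooth in $(x,\theta)$. For limits, $f(z;\theta)>0$ and $\gamma_z>0$. For intervals, $f(\cdot\,;\theta)$ is unimodal and $\gamma_\ell<0<\gamma_u$.

The endpoints are then smooth, by the implicit function theorem. We take $n$ large and consider functions of $\theta$ on a neighbourhood of $K_1$. Taylor expansions are made outside a negligible event. The quantities expanded have moments of at most polynomial growth in $n$, so the exceptional event does not affect any stated order.

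Call a sequence of smooth functions *tame* if it and each of its derivatives are $O(n^\epsilon)$, locally uniformly, for every $\epsilon>0$. Call it *regular* if they are $O(1)$. Differentiation of a joint cumulant gives

$$\partial_i\operatorname{cum}(A_1,\ldots,A_q)=\operatorname{cum}(A_1,\ldots,A_q,L_i)+\sum_{j=1}^q\operatorname{cum}(A_1,\ldots,\partial_iA_j,\ldots,A_q).\tag{4}$$

Hence the means and cumulants in (A1), divided by $n$, are regular.

Let $W$ denote the collection of derivatives of $L/n$ at $\theta$, centred at their means. Each is $O_*(n^{-1/2})$. Expand the likelihood equations about $\theta$, multiply by the inverse of $-n^{-1}E_\theta L_{ij}$ and substitute repeatedly. This expresses $\Delta$, with error $O_*(n^{-6})$, as a polynomial in finitely many components of $W$ with regular coefficients and no constant term.

The linear monomials in $W$ have mean zero. The mean of any higher monomial is a sum of products of cumulants of order at least two, so it is $n^{-1}$ times a regular function. Taylor expansion therefore shows that, for any tame $\phi_n(t,\theta)$,

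$$E_\theta\phi_n(\widetilde\Theta,\theta)=\phi_n(\theta,\theta)+n^{-1}a_n(\theta)+O(n^{-5})\tag{5}$$

on $K$. Here $a_n$ is tame, and it is regular if $\phi_n$ is regular.

The terms of degree at most two in the expansion of $\Delta$ give $nE_\theta\Delta^i\Delta^j\to\Sigma^{ij}$ and

$$nE_\theta\Delta^i=\Sigma^{ij}\Sigma^{lm}\{n^{-1}\operatorname{cov}(L_{jl},L_m)+\tfrac12\nu_{jlm}\}+o(1).$$

A regular sequence that converges does so with its derivatives. So (4) gives $n^{-1}\operatorname{cov}(L_{jl},L_m)\to-\partial_m\mathcal I_{jl}-\nu_{jlm}$, and

$$nE_\theta\Delta^i\to b^i=\partial_j\Sigma^{ij}-\tfrac12\Sigma^{ij}\Sigma^{lm}\nu_{jlm}.\tag{6}$$

A *weight* is a smooth probability density $\pi$, with compact support in $\Omega$, such that each derivative of $\log\pi$ is bounded on $\{\pi>0\}$ by a polynomial in $|\log\pi|$. For any nonzero smooth compactly supported $\pi_0\ge0$ and any $\delta>0$, the function $\pi_0e^{-\delta/\pi_0}$ is a multiple of a weight. Thus weights can be concentrated near any point.

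Fix a weight supported in $K$. Let $\mathbb E$ be expectation when $\theta$ has density $\pi$ and $X$ has law $P_\theta$, and let $\bar E$ be the corresponding conditional expectation given $X$. In statements involving $\pi$, the symbol $O_*$ and the word negligible refer to this joint law. The operator $\bar E$ preserves $O_*$ bounds.

We need to truncate functions of the form $h=a_0+a^i\partial_i\log\pi$, where $a_0$ and $a^i$ are smooth. Choose a smooth $\chi_0$ equal to 1 on $[-1,\infty)$ and to 0 on $(-\infty,-2]$. Put $h^{[n]}=h\,\chi_0(\log\pi/\log^2n)$, with $h^{[n]}=0$ where $\pi=0$.

The sequence $h^{[n]}$ is tame, and $h^{[n]}(\theta)=h(\theta)$ outside a negligible event. All moments of $\log\pi(\theta)$ are finite, so $h(\theta)$ and $\nabla h^{[n]}(\theta)$ are $O_*(1)$. A Taylor expansion with second-order remainder gives the first of the relations

$$h^{[n]}(\widetilde\Theta)=h(\theta)+O_*(n^{-1/2}),\qquad\bar Eh(\theta)=h(\theta)+O_*(n^{-1/2}).\tag{7}$$

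The second follows by applying $\bar E$ to the first.

Integration by parts in $\theta$ gives the exact identities

$$\bar E(L_i+\partial_i\log\pi)=0,\qquad\bar E\{(L_i+\partial_i\log\pi)\Delta^j\}=\delta_i^j.$$

Let $A_{ij}=-L_{ij}(\widetilde\Theta)/n$. This statistic equals $\mathcal I_{ij}+O_*(n^{-1/2})$, and so has a bounded inverse outside a negligible event. Expansion about $\widetilde\Theta$ gives

$$L_i(\theta)=nA_{ij}\Delta^j+\tfrac n2\nu_{ijl}(\widetilde\Theta)\Delta^j\Delta^l+O_*(n^{-1/2}).$$

Insert this in the second identity and then in the first. Using (6) and (7), we obtain

$$n\bar E\Delta^i\Delta^j=\Sigma^{ij}+O_*(n^{-1/2}),\qquad n\bar E\Delta^i=b^i-\pi^{-1}\partial_j(\pi\Sigma^{ij})+O_*(n^{-1/2}).\tag{8}$$

Now let $e$ be an endpoint. Define

$$\lambda(\theta)=1/f(e(\theta);\theta),\qquad g(x,\theta)=1-\lambda(\theta)f(x;\theta),\qquad\omega_e=-\lambda f''(e;\theta).$$

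The functions $\lambda$ and $g$ are the same for $\ell$ and $u$. Since $g(e(\theta),\theta)=0$,

$$g(e(\widetilde\Theta),\theta)=\gamma_ee_i\Delta^i+\tfrac12(\gamma_ee_{ij}+\omega_ee_ie_j)\Delta^i\Delta^j+O_*(n^{-3/2}).$$

Define a vector field $v_e$ and functions $w_e$ and $h_e$ by

$$v_e^j=\gamma_ee_i\Sigma^{ij},\qquad w_e=\gamma_ee_ib^i+\tfrac12(\gamma_ee_{ij}+\omega_ee_ie_j)\Sigma^{ij},\qquad h_e=w_e-\pi^{-1}\operatorname{div}(\pi v_e).$$

Taking expectations under $P_\theta$ gives

$$nE_\theta g(e(\widetilde\Theta),\theta)\to w_e,\qquad nE_\theta\{g(e(\widetilde\Theta),\theta)\Delta^j\}\to v_e^j.\tag{9}$$

To apply $\bar E$ instead, first replace the coefficient $\gamma_ee_i$ by $(\gamma_ee_i)(\widetilde\Theta)-\partial_j(\gamma_ee_i)\Delta^j$. Then (8) gives

$$n\bar Eg(e(\widetilde\Theta),\theta)=h_e+O_*(n^{-1/2}).\tag{10}$$

Finally, consider a corrected endpoint $e^*=e(\widetilde\Theta)+t_n(\widetilde\Theta)/n$ and a multiplier $\lambda_n=\lambda(1+\mu_n/n)$. Suppose that $t_n$ and $\mu_n$ are tame, that $t_n(\widetilde\Theta)=O_*(1)$, and that

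$$\mu_n(\theta)=h_e(\theta)+\gamma_e(\theta)\,t_n(\widetilde\Theta)+O_*(n^{-1/2}).\tag{11}$$

Tameness implies that $\lambda_n$ is positive and bounded on $K$ for large $n$. Put

$$g_n(x,\theta)=1-\lambda_n(\theta)f(x;\theta),\qquad\bar g_n(x)=\bar Eg_n(x,\theta).$$

By (11), $g_n(e^*,\theta)=g(e(\widetilde\Theta),\theta)-h_e/n+O_*(n^{-3/2})$. So (7) and (10) imply

$$\bar g_n(e^*)=O_*(n^{-3/2}).\tag{12}$$

For any statistic $D=O_*(n^{-1})$, we have $\mathbb E\{g_n(e^*,\theta)D\}=\mathbb E\{\bar g_n(e^*)D\}=O(n^{-5/2})$. Hence

$$\mathbb E\int_{e^*}^{e^*+D}g_n(x,\theta)\,dx=\tfrac12\mathbb E(\gamma_eD^2)+O(n^{-5/2}).\tag{13}$$

## 4. OPTIMALITY RESULT FOR IMPROVED PREDICTION LIMITS

For an upper limit $Z$, write $H_\theta(Z)=P_\theta(Y_{n+k}\le Z)$. We first calibrate the limit $z(\widetilde\Theta)+d(\widetilde\Theta)/n$ by iterating the usual correction, in the spirit of Beran (1990). Its coverage is $E_\theta\phi(\widetilde\Theta,\theta)$, where $\phi(t,\theta)=F(z(t)+d(t)/n;\theta)$.

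Suppose that $d$ is tame and that the coverage is

$$1-\alpha+n^{-4}+n^{-q}a+O(n^{-5}),$$

with $a$ tame and $q\ge1$. By (5), this holds for $d=0$ and $q=1$, with $a$ regular. Replace $d$ by $d-n^{1-q}\lambda a$. Then $\phi$ changes by $n^{-q}\psi$, where $\psi$ is tame and $\psi(\theta,\theta)+a(\theta)$ is $n^{-1}$ times a tame function. By (5), the new coverage has the same form with $q+1$ in place of $q$.

After five steps we have a limit $Z^*=z(\widetilde\Theta)+d_n(\widetilde\Theta)/n$ with

$$\text{coverage}=1-\alpha+n^{-4}+O(n^{-5}),\qquad d_n=d_n^0+n^{-1}\times(\text{a tame function}),\tag{14}$$

where $d_n^0$ is regular. The term $d_n^0$ is the correction of Barndorff-Nielsen and Cox (1994). The margin $n^{-4}$ makes the coverage at least $1-\alpha$ on $K$ for all large $n$.

Condition (11) holds with $t_n=d_n$ and $\mu_n=h_z^{[n]}+\gamma_zd_n^0$. Let $Z=z(\theta)+O_*(n^{-1/2})$ be another limit and put $D=Z-Z^*$. Then

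$$\int\pi E_\theta D\,d\theta=\mathbb E\int_{Z^*}^Zg_n(x,\theta)\,dx+\int\pi\lambda_n\{H_\theta(Z)-H_\theta(Z^*)\}\,d\theta.\tag{15}$$

Since $\gamma_z>0$, there is a $c>0$ such that $g_n'\ge c$ between $Z^*$ and $Z$, outside a negligible event. The first term on the right of (15) is therefore at least

$$\mathbb E\{\bar g_n(Z^*)D+\tfrac12cD^2\}-O(n^{-3})\ \ge\ -\frac1{2c}\mathbb E\,\bar g_n(Z^*)^2-O(n^{-3}).$$

By (12), the right side is $O(n^{-3})$.

Now suppose that $Z=z(\widetilde\Theta)+T/n$, where $T=O_*(1)$. Then

$$H_\theta(Z)-H_\theta(Z^*)=(n\lambda)^{-1}(E_\theta T-d_n^0)+O(n^{-3/2}).\tag{16}$$

So a coverage error of $o(n^{-1})$ forces $E_\theta T=d_n^0+o(1)$. Together with (13) and (15), these calculations prove the following.

**Theorem 1.** *Assume (A1)–(A3), and let $\pi$ be any weight supported in $K$. If $Z=z(\theta)+O_*(n^{-1/2})$ has coverage at least $1-\alpha-\epsilon_n$ on $K$, where $\epsilon_n\ge0$, then*

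$$\int\pi E_\theta Z\,d\theta\ge\int\pi E_\theta Z^*\,d\theta-O(n^{-3}+\epsilon_n).$$

*If $Z=z(\widetilde\Theta)+T/n$, with $T=O_*(1)$, has coverage $1-\alpha+o(n^{-2})$ uniformly on $K$, then*

$$n^2\int\pi E_\theta(Z-Z^*)\,d\theta=\tfrac12\int\pi\gamma_z\operatorname{var}_\theta(T)\,d\theta+o(1).$$

The limit $Z^*$ does not depend on $\pi$, and the bias of the estimator is still absent at order $n^{-2}$. Some restriction on $Z$ is unavoidable, because an extremely negative value taken with tiny probability lowers $E_\theta Z$ at almost no cost in coverage. No such restriction is needed for intervals.

## 5. OPTIMALITY RESULTS FOR IMPROVED PREDICTION INTERVALS

Define

$$\kappa=\gamma_u-\gamma_\ell>0,\qquad v=v_u-v_\ell,\qquad w=w_u-w_\ell.$$

For a tame function $s$, let $I_s=[\ell_s,u_s]$ have endpoints

$$e_s=e(\widetilde\Theta)+n^{-1}\big(s+d_n/\gamma_e\big)(\widetilde\Theta),\qquad e=\ell,u.$$

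Thus $s$ shifts the interval and $d_n$ widens it. We choose $d_n$ by the recursion of Section 4, with $\lambda$ divided by $1/\gamma_u-1/\gamma_\ell$.

Since $f(\ell;\theta)=f(u;\theta)$, (5) shows that the shift changes the initial coverage error by $n^{-2}$ times a tame function, up to $O(n^{-5})$. Hence (14) holds for $I_s$, with a regular $d_n^0$ that does not depend on $s$. For fixed $s$, and to order $n^{-1}$, this is an improved interval of Kabaila and Syuhada (2009), who leave free the division of the correction between the endpoints.

Given a weight $\pi$ supported in $K$, put

$$s_\pi=\frac{\pi^{-1}\operatorname{div}(\pi v)-w}{\kappa}=\frac{h_\ell-h_u}{\kappa}.$$

Let $I^*=[\ell^*,u^*]$ be $I_s$ with $s=s_\pi^{[n]}$. This shift is chosen so that $h_u+\gamma_us_\pi=h_\ell+\gamma_\ell s_\pi$. By (7) and (14), condition (11) then holds at both endpoints with the same function

$$\mu_n=(h_u+\gamma_us_\pi)^{[n]}+d_n^0.$$

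For any prediction set $C$ with $\mathbb E|C|<\infty$, define

$$\Lambda(C)=\int\pi\{E_\theta|C|-\lambda_nH_\theta(C)\}\,d\theta=\mathbb E\int_C\bar g_n(x)\,dx.$$

Let $\mathcal B$ consist of the points of $I^*$ where $\bar g_n>0$ and the points outside $I^*$ where $\bar g_n<0$. Whatever $C$ is,

$$\Lambda(C)-\Lambda(I^*)\ge-\mathbb E\int_{\mathcal B}|\bar g_n(x)|\,dx.\tag{17}$$

The inner integral is bounded by the constant $\sup|I^*|+\sup_K\lambda_n$. We show that it is usually far smaller.

By (A3) and compactness, there are $\eta,\delta,c>0$ such that the following hold for large $n$, $\theta\in K$ and $|t-\theta|\le\delta$:

- $g_n'(x,\theta)\le-2c$ on the window $|x-\ell(t)|\le\eta$;
- $g_n'(x,\theta)\ge2c$ on the window $|x-u(t)|\le\eta$;
- $g_n\le-2c$ between the windows, and $g_n\ge2c$ beyond them.

The last statement uses unimodality.

By Markov's inequality, the posterior probability that $|\Delta|>\delta$ is at most $1/n$ outside a negligible event. Also $g_n$ is uniformly bounded, and so is $g_n'$ on the windows. Outside that event, $\bar g_n$ therefore has the three listed properties, with $t=\widetilde\Theta$ and with $c$ in place of $2c$.

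It follows that $\mathcal B$ lies within the windows. By monotonicity, its part in the window containing $e^*$ is an interval of length at most $|\bar g_n(e^*)|/c$, on which $|\bar g_n|\le|\bar g_n(e^*)|$. Thus (12) gives

$$\mathbb E\int_{\mathcal B}|\bar g_n|\le c^{-1}\mathbb E\{\bar g_n(\ell^*)^2+\bar g_n(u^*)^2\}+O(n^{-3})=O(n^{-3}).$$

This bound does not involve $C$. Since $\lambda_n$ is positive and bounded, (14) and (17) prove the main result.

**Theorem 2.** *Assume (A1)–(A3), and let $\pi$ be a weight supported in $K$. There are constants $B$ and $n_0$ with the following property. For $n\ge n_0$, the interval $I^*$ has coverage at least $1-\alpha$ on $K$. For every $\epsilon\ge0$, every prediction set $C$ with coverage at least $1-\alpha-\epsilon$ on $K$ satisfies*

$$\int\pi E_\theta|C|\,d\theta\ge\int\pi E_\theta|I^*|\,d\theta-B(n^{-3}+\epsilon).$$

Let $M_n(\pi)$ be the infimum of $\int\pi E_\theta|C|\,d\theta$ over all sets with coverage at least $1-\alpha$ on $K$. Theorem 2 says that $I^*$ attains it up to $O(n^{-3})$.

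We next measure the loss of other intervals. Their coverage errors may exceed $n^{-2}$, so we use the adjusted length

$$\mathcal A_\theta(C)=E_\theta|C|-\lambda\{H_\theta(C)-(1-\alpha)\}.$$

This is at most $E_\theta|C|$ when the coverage is at least $1-\alpha$. It equals $E_\theta|C|+o(n^{-2})$ when the coverage error is $o(n^{-2})$.

Let $C$ be an interval with endpoints $e(\widetilde\Theta)+T_e/n$, where $T_e=O_*(1)$. Suppose that its coverage is $1-\alpha+o(n^{-1})$, uniformly on $K$. Put $\bar s=E_\theta T_u-d_n^0/\gamma_u$. Comparison of its coverage with that of $I_0$, as in (16), shows that $E_\theta T_\ell-d_n^0/\gamma_\ell=\bar s+o(1)$.

The endpoints of $C$ differ from those of $I^*$ by statistics $D_e$ satisfying

$$nD_e=T_e-d_n^0/\gamma_e-s_\pi+O_*(n^{-1/2}).$$

By (13),

$$\Lambda(C)-\Lambda(I^*)=\tfrac12\mathbb E(\gamma_uD_u^2-\gamma_\ell D_\ell^2)+O(n^{-5/2}).$$

Replacing $\lambda_n$ by $\lambda$ on the left changes it by $o(n^{-2})$, because $\mu_n=O_*(1)$ and the two coverages differ by $o(n^{-1})$. Splitting each second moment into a variance and a squared mean gives the following.

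**Theorem 3.** *Assume (A1)–(A3). For such an interval $C$ and every weight $\pi$ supported in $K$,*

$$n^2\Big\{\int\pi\mathcal A_\theta(C)\,d\theta-M_n(\pi)\Big\}=\frac12\int\pi\Big\{\kappa(\bar s-s_\pi)^2+\gamma_u\operatorname{var}_\theta T_u+|\gamma_\ell|\operatorname{var}_\theta T_\ell\Big\}\,d\theta+o(1).$$

*In particular,*

$$M_n(\pi)=\int\pi E_\theta|I_0|\,d\theta-\frac{J(\pi)}{n^2}+o(n^{-2}),\qquad J(\pi)=\int_{\pi>0}\frac{\{\operatorname{div}(\pi v)-w\pi\}^2}{2\kappa\pi}\,d\theta.\tag{18}$$

We note three consequences.

First, (1) holds for $I_0$, by expanding the identity

$$\mathcal A_\theta(I_0)=u-\ell+E_\theta\Big(\int_u^{u_0}g\,dx-\int_\ell^{\ell_0}g\,dx\Big).$$

So (18) shows that no valid prediction set improves on (1) in any weighted average.

Second, let $C$ be the improved interval based on an estimator $\widehat\Theta=\widetilde\Theta+V/n$, where $V=O_*(1)$. Suppose that its correction $\widehat d$ is regular and is divided between the endpoints as in $I_0$. Then $T_e=e_iV^i+\widehat d/\gamma_e+O_*(n^{-1/2})$. Eliminating $\widehat d$ from the two expressions for $\bar s$ gives

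$$\kappa\bar s=v^j\mathcal I_{ij}E_\theta V^i+o(1).\tag{19}$$

The variance terms in Theorem 3 sum to

$$(\gamma_uu_iu_j-\gamma_\ell\ell_i\ell_j)\operatorname{cov}_\theta(V^i,V^j)+o(1).\tag{20}$$

Thus the additional bias $E_\theta V$ drops out at order $n^{-2}$, for all such estimators, exactly when $v$ vanishes.

Third, a single sequence of valid sets attains $M_n(\pi)+o(n^{-2})$ for all weights supported in $K$ if and only if $v=0$ in the interior of $K$. If $v=0$, then $s_\pi=-w/\kappa$ for every $\pi$ and needs no truncation, so $I_{-w/\kappa}$ is optimal even to $O(n^{-3})$.

If $v\ne0$ at an interior point, choose a weight $\pi$ and a smooth $\phi$ such that $|\phi|\le1/2$, $\int\pi\phi=0$ and $\pi\,v\cdot\nabla\phi\not\equiv0$. The weights $\pi_\pm=\pi(1\pm\phi)$ have different optimal shifts. The Cauchy–Schwarz inequality is then strict and gives $2J(\pi)<J(\pi_+)+J(\pi_-)$. By (18), a common optimum would give equality.

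We end with the case in which $f$ is symmetric about a point $x_0(\theta)$. Here $v=\kappa\Sigma\nabla x_0$. For an ARCH($p$) process, $x_0=0$ and $v=w=0$. The symmetric interval $I_0$ is then optimal to $O(n^{-3})$ for every weight.

For the process of Section 2, $\Sigma=\operatorname{diag}(1-\rho^2,\sigma^2/2)$, and (6) gives $b^1=-2\rho$. Hence

$$\kappa=2\zeta/\sigma,\qquad v=\big(\kappa y(1-\rho^2),\,0\big),\qquad w=-2\kappa\rho y.\tag{21}$$

By (2) and (19), the least-squares interval has $\bar s\to s=\rho y\{(1-\rho^2)y^2/\sigma^2-1\}$. Apply Theorem 3 to that interval and to $I_s$, and subtract. By (20), the difference is the weighted average of

$$(\zeta/\sigma)\{y^2\operatorname{var}(\rho\xi)+\zeta^2\operatorname{var}(\sigma\xi/2)\}+o(1).$$

This proves (3).

## 6. THE ATTAINABLE EXPECTED LENGTHS

We now compare expected lengths at each $\theta$. Let $s$ be a fixed smooth function. By (14), for every $\epsilon>0$,

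$$e_s-e_0=n^{-1}(s+s_j\Delta^j)+O_*(n^{-2+\epsilon}),\qquad g(e_0,\theta)=g(e(\widetilde\Theta),\theta)+d_n^0/n+O_*(n^{-3/2}).$$

So (9) gives

$$n^2E_\theta\int_{e_0}^{e_s}g\,dx=s(w_e+d_n^0)+v_e\cdot\nabla s+\tfrac12\gamma_es^2+o(1).$$

Subtract the case $e=\ell$ from the case $e=u$. The coverages of $I_s$ and $I_0$ differ by $O(n^{-5})$, so uniformly on $K$,

$$n^2\big(E_\theta|I_s|-E_\theta|I_0|\big)\to Qs:=v\cdot\nabla s+ws+\tfrac12\kappa s^2.\tag{22}$$

Call a continuous function $r$ on $\Omega$ *attainable* if, for every compact $K$ and $\epsilon>0$, there are prediction sets $C_n$ such that, uniformly on $K$ and for all large $n$,

$$H_\theta(C_n)\ge1-\alpha-o(n^{-2}),\qquad E_\theta|C_n|\le E_\theta|I_0|+n^{-2}\{r(\theta)+\epsilon\}.$$

Suppose that $r$ is attainable. Theorem 2 and (18) imply that

$$\int r\pi\,d\theta+J(\pi)\ge0\quad\text{for every weight }\pi.\tag{23}$$

This extends to every smooth compactly supported $\pi_0\ge0$. Indeed, apply it to $\pi_0e^{-\delta/\pi_0}$ and let $\delta\to0$. The integrands are uniformly bounded, since $|\nabla\pi_0|^2$ is at most a constant times $\pi_0$.

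Next take a trajectory $\theta(t)$ of $\dot\theta=v(\theta)$ in $\Omega$. Let $\phi(t)$ be smooth, with compact support in the interval on which the trajectory exists. Let $\eta_0$ be a smooth probability density concentrated near $\theta(0)$, and let $\eta_t$ be its image under the flow. Put $\pi_0=\int\phi^2\eta_t\,dt$. Since $\partial_t\eta_t=-\operatorname{div}(\eta_tv)$,

$$\operatorname{div}(\pi_0v)-w\pi_0=\int\phi\,(2\dot\phi-w\phi)\,\eta_t\,dt.$$

By the Cauchy–Schwarz inequality, the square of this is at most $\pi_0\int(2\dot\phi-w\phi)^2\eta_t\,dt$. Substitute in (23) and let $\eta_0$ shrink to a point. We obtain

$$\int\Big\{r\phi^2+\frac{(2\dot\phi-w\phi)^2}{2\kappa}\Big\}\,dt\ge0,\tag{24}$$

with $r$, $w$ and $\kappa$ evaluated at $\theta(t)$. By approximation, (24) also holds for compactly supported Lipschitz $\phi$.

Conversely, suppose that (24) holds along every trajectory, and fix $K$ and $\epsilon$. We construct a smooth $s$ with $Qs\le r+\epsilon$ on $K$. The construction uses the classical link between quadratic functionals and Riccati equations (Hartman, 1964, Chapter XI). Increasing $r$ by at most $\epsilon/2$ preserves (24), so we may take $r$ smooth.

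Choose a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $K$, and with compact support $K'\subset\Omega$. There is a $\tau>0$ such that trajectories starting in $K'$ stay in a fixed compact subset of $\Omega$ for $|t|\le2\tau$. Suppose that $\phi$ falls linearly to zero over a time $\tau$, forwards or backwards, from a value $\phi_0$ at a point of $K'$. This stretch contributes at most $M_0\phi_0^2$ to (24), for a constant $M_0\ge0$.

Choose $M>M_0$ so large that $r-wM-\kappa M^2/2<0$ on $K'$. Along a trajectory segment in $K'$, solve

$$\dot S=r-wS-\tfrac12\kappa S^2,\qquad S(0)=M.\tag{25}$$

The choice of $M$ ensures that $S\le M$. Suppose that $S$ first reaches $-M$ at time $t_1$. Let $\phi>0$ solve $2\dot\phi=(w+\kappa S)\phi$ on $[0,t_1]$. On this interval the integrand of (24) equals $(r+\kappa S^2/2)\phi^2$, which is the derivative of $S\phi^2$. Its integral is therefore $-M\{\phi(0)^2+\phi(t_1)^2\}$. Extending $\phi$ linearly to zero at both ends leaves the total negative, contrary to (24). Hence $|S|\le M$ on the whole segment.

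Now solve the first-order equation

$$\partial_tS(t,\theta)=\chi(\theta)\{r(\theta)-QS(t,\theta)\},\qquad S(0,\theta)=M.$$

Its characteristics are the integral curves of $\chi v$, which exist for all time. Where $\chi=0$, the solution is constant. Along any other characteristic, a change of time reduces the equation to (25) on a trajectory in $K'$. So there is a smooth solution for all $t\ge0$, with $|S|\le M$.

Put $s=T^{-1}\int_0^TS(t,\cdot)\,dt$. Since $Q$ is convex, on $K$ we have

$$Qs\le\frac1T\int_0^TQS\,dt=r-\frac{S(T,\cdot)-M}{T}\le r+\frac{2M}{T}.$$

A large $T$ gives the required $s$. Finally, (22) shows that the existence of such functions $s$ makes $r$ attainable. We have proved the following.

**Theorem 4.** *Assume (A1)–(A3). For a continuous function $r$ on $\Omega$, the following are equivalent.*

*(a) The function $r$ is attainable.*

*(b) Inequality (23) holds.*

*(c) Inequality (24) holds along every trajectory of $v$, for all compactly supported Lipschitz $\phi$.*

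*(d) For every compact $K$ and $\epsilon>0$, there is a smooth $s$ with $Qs\le r+\epsilon$ on $K$.*

Thus the intervals $I_s$ form a complete class at order $n^{-2}$. Any continuous bound met by a sequence of valid prediction sets is met by some $I_s$, to within $\epsilon n^{-2}$ at every point of a given compact set. By (c), attainability is a one-dimensional question, whatever the dimension of $\theta$.

Consider again the process of Section 2. By (21), the trajectories keep $\sigma$ fixed, exist for all time, and satisfy $d\log(1-\rho^2)/dt=w$. Take $\phi=(1-\rho^2)^{1/2}(1-|t|/T)_+$ in (24). This gives

$$-\int r\,(1-\rho^2)(1-|t|/T)_+^2\,dt\le\frac4{\kappa T}.$$

Letting $T\to\infty$, we see that an attainable $r\le0$ vanishes identically. So no valid prediction set uniformly improves on $I_0$ at order $n^{-2}$, as stated in Section 2.

## 7. VERIFICATION OF THE ASSUMPTIONS

For prediction limits we take $\alpha<1/2$ in this section. In both models below, differentiation under the integral sign is justified, for fixed $n$, by the Gaussian tails of the innovations.

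First let $\{Y_t\}$ be a stationary zero-mean Gaussian AR($p$) process, with unknown coefficients and innovation variance. The process is reversible. Given $Y^{(n)}=y$, the variables $Y_{n-p},\ldots,Y_1$ therefore follow the same recursion, run backwards from $y$. Thus $L$ is a linear combination, with smooth coefficients, of $n-p$ and the sums $\sum_{t=1}^{n-p}Y_{t+i}Y_{t+j}$, for $0\le i,j\le p$.

These sums are quadratic forms of bounded operator norm in a Gaussian vector. Uniformly on $K$, this vector has a mean of bounded Euclidean norm and a covariance matrix of bounded operator norm. The trace formula for cumulants of quadratic forms shows that their joint cumulants are $O(n)$. Their means are $n$ times the autocovariances, plus $O(1)$. This gives (A1).

The backward least-squares estimator solves the likelihood equations, and it is a smooth function of the normalized sums near their limits. Replacing it by a fixed point when it leaves a compact neighbourhood of $K$ gives (A2). Since $f$ is normal, (A3) holds for every $k$.

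Now let $Y_t=\sigma_t\varepsilon_t$, with independent $N(0,1)$ innovations, fixed known starting values, and

$$\sigma_t^2=\theta_0+\sum_{i=1}^p\theta_iY_{t-i}^2,\qquad\Omega=\Big\{\theta_0,\ldots,\theta_p>0,\ \sum_{i=1}^p\theta_i<1\Big\}.$$

Let $q_t$ be the log density of $Y_t$ given the past. The variance $\sigma_t^2$ is linear in the parameter, whose components are positive. So each derivative of $q_t$ is bounded by a constant times $1+\varepsilon_t^2$, uniformly when the true parameter and the point of evaluation lie in a compact set.

We use two standard facts about mixing.

(i) Suppose that a Markov chain satisfies a geometric drift condition for a function $U$, and that one of its iterates satisfies a minorization condition on each sublevel set of $U$. Then it converges geometrically in total variation, with a bound proportional to $1+U$ at the starting point. The constants depend only on those in the two conditions (Hairer and Mattingly, 2011).

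(ii) Under geometric strong mixing, a joint cumulant of variables with bounded moments of all orders decreases geometrically in the largest gap between their successive times (Saulis and Statulevičius, 1991, Chapter 4).

The drift condition holds, locally uniformly in $\theta$, for a positive linear combination of $Y_t^2,\ldots,Y_{t-p+1}^2$. This is because the companion matrix of $\theta_1,\ldots,\theta_p$ has spectral radius less than one. Minorization holds because the $p$-step transition density is continuous and positive. So the chain converges and mixes geometrically, uniformly on $K$.

Conditioning on $Y^{(n)}=y$ multiplies the density of $X$ by $R/\bar R_n$. Here $R$ is the $p$-step transition density from $Y^{(n-p)}$ to $y$, and $\bar R_n$ is its unconditional mean. The function $R$ and its derivatives are bounded, as are the derivatives of the last $p$ terms $q_t$. By tightness, $\bar R_n$ is bounded away from zero.

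A bounded factor that depends only on the final state preserves the moment bounds and the geometric mixing. It changes the mean of a derivative of $q_t$ by an amount that decreases geometrically in $n-t$. Also, by (4) for the unconditional law, each derivative of $\bar R_n$ is a finite sum of cumulants having one argument fixed at time $n-p$. By (ii), these are $O(1)$.

Since $L=\sum_tq_t-\log\bar R_n$, the bounds in (A1) now follow from (ii). The limits $\mathcal I$ and $\nu$ are smooth, being limits of regular sequences. The matrix $\mathcal I$ is the stationary mean of $\frac12\sigma_t^{-4}\nabla\sigma_t^2(\nabla\sigma_t^2)^T$. It is positive definite because the stationary law has a density.

Let $\widetilde\Theta$ maximize $L$ over a convex polytope $K_1\subset\Omega$ containing $K$ in its interior. Let $\mathcal K(\vartheta)$ be the stationary mean of $q_t(\theta)-q_t(\vartheta)$. It is the mean of $\frac12(x-1-\log x)$, where $x=\sigma_t^2(\theta)/\sigma_t^2(\vartheta)$ is bounded above and away from zero. Hence $\mathcal K(\vartheta)\ge c|\vartheta-\theta|^2$ on $K_1$, for some $c>0$.

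By the preceding bounds, every derivative of $L(\vartheta)/n+\mathcal K(\vartheta)$ is $O_*(n^{-1/2})$, uniformly in $\vartheta\in K_1$. By Sobolev's inequality, so is the supremum of its gradient over $K_1$. Since $L(\widetilde\Theta)\ge L(\theta)$,

$$c|\Delta|^2\le\mathcal K(\widetilde\Theta)\le|\Delta|\,O_*(n^{-1/2}).$$

Thus $\Delta=O_*(n^{-1/2})$, and the maximum is interior outside a negligible event. This gives (A2).

Finally, $f$ is a mixture of centred normal densities. Their variances are at least $\theta_0$ and are polynomials in $\theta$ and the intervening innovations. So $F$ is smooth and $f$ is symmetric, with $f'<0$ on the positive half-line. Hence (A3) holds for every $k$.
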